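# The energy cost of uniform stability in predefined-time control of a chain of integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum-energy controller that brings a chain of $n\ge2$ integrators to the origin at a time $T_c$ is not uniformly Lyapunov stable. We determine how much additional energy uniformity requires for the unperturbed chain. Suppose that trajectories depend continuously on the initial state and that the state norm never grows by more than a factor $M$ between two instants. We prove that the least worst-case relative excess over the minimum energy is asymptotic to an explicit constant times $M^{-(2n-1)/(n-1)}$ as $M\to\infty$. The constant is attained asymptotically by controllers that store the initial state. The order is attained by a static linear feedback whose time-varying gains are singular at $n$ instants. If discontinuous dependence on the initial state is allowed, the order is $M^{-3}$ for every $n\ge2$. Hence, for $n\ge3$, the leading cost is topological.

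## 1 Introduction

Time-varying gains can enforce a convergence deadline for all initial conditions [13]. Two basic measures of the resulting controller are the energy it spends and the amplification of a state that is small at some intermediate time.

Aldana-López, Seeber, Haimovich and Gómez-Gutiérrez [2] study both measures. For one integrator, their time-scale redesign recovers the minimum-energy controller [2, Proposition 1]. For longer chains and a range of design parameters, they show that the redesign is uniformly Lyapunov stable exactly when its gain is bounded [2, Proposition 3]. They also show in [3] that uniformity fails for such chains when the deadline is met from every initial time. These results leave open how close a uniformly stable controller, of any structure, can come to the minimum energy.

Other known limitations concern different quantities. Peaking under fast linear feedback is classical [14], and Quan and Wang [9] recently determined its optimal order as a function of the decay rate. Seidman [11] found the order of the minimum energy on short horizons. Xie and Zhou [16] obtain semi-global prescribed-time stabilization under input bounds. The need for singular gains in linear prescribed-time control is established in [12] and quantified in [1], which lists limits on input energy as an open direction. To our knowledge, the trade-off between excess energy and uniformity has not been studied.

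In this paper we find this trade-off, including its asymptotic constant, for every $n\ge2$. The lower bound uses a degree argument of the kind familiar from feedback stabilization [4]. It forces trajectories starting arbitrarily far away to stop near the origin, and uniformity forces them to do so early. The matching construction uses the perfect B-spline of time-optimal control [10]. We also give a static linear feedback of optimal order, and we show that the exponent changes for $n\ge3$ when continuity is dropped.

Section 2 illustrates the idea on the double integrator, and Section 3 states the problem. Section 4 treats linear feedback. Section 5 contains the main result and examines the role of continuity. The auxiliary lemmas are proved in the Appendix.

**Notation:** We write $m=n-1\ge1$ and
$$\mu=4^{m-1}(m-1)!.$$
The matrix $\mathbf J$ is the upper shift and $\mathbf b_i$ is the $i$-th unit vector. The Euclidean norm is $\|\cdot\|$ and the $L^2$ norm is $\|\cdot\|_2$. The space $\mathcal P_k$ consists of the polynomials of degree at most $k$, with $\mathcal P_{-1}=\{0\}$. For a polynomial $p$, $|p|$ is its largest coefficient in absolute value. We set $If(s)=\int_0^sf$ and $z_+=\max(z,0)$. Unless stated otherwise, $c,C$ are positive constants depending only on $n,T_c$, and $A\asymp B$ means $cB\le A\le CB$.

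## 2 Motivating Example

Let $s=T_c-t$. For one integrator, the minimum-energy feedback $u=-x/s$ makes $|x|$ nonincreasing, so uniformity is free.

For two integrators, the minimum-energy feedback is $u=-6x_1/s^2-4x_2/s$. From the state $(1,0)$ with time $s$ remaining, it produces the speed $3/(2s)$. The amplification is therefore unbounded.

Now fix a small $h>0$ and consider
$$
u=\begin{cases}-\dfrac{x_2}{s}-\dfrac{6s}{s^3-h^3}\Big(x_1+\dfrac s2x_2\Big)& \text{for } s>h,\\[2mm] -\dfrac{x_2}{s}&\text{for } 0<s\le h.\end{cases}
$$
The first stage brings the state onto the line $x_1+hx_2/2=0$. The second stage is the first-order minimum-energy feedback for $x_2$, and it carries this line to the origin. It does not react to a late displacement of $x_1$.

By Theorem 1 below, the amplification is $O(1/h)$ and the relative excess energy is $O(h^3)$. The rest of the paper extends this construction to all orders and compares it with the best possible design.

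## 3 Preliminaries and Problem Statement

### 3.1 Steering laws and uniformity

Consider
$$\dot{\mathbf x}=\mathbf J\mathbf x+\mathbf b_nu,\qquad t\in[0,T_c],\quad n\ge2. \tag{1}$$
As in the energy analysis of [2], there is no disturbance and only the interval up to the deadline is considered.

**Definition 1.** A *steering law* assigns to each $\mathbf x_0\in\mathbb R^n$ an input in $L^2(0,T_c)$ such that $\mathbf x(T_c;\mathbf x_0)=\mathbf 0$. It is:

- *continuous* if $\mathbf x(t;\mathbf x_0)$ is jointly continuous on $[0,T_c]\times\mathbb R^n$;
- *$M$-uniform* if each of its trajectories satisfies
$$\|\mathbf x(t_2)\|\le M\|\mathbf x(t_1)\|\qquad\text{for all } t_1\le t_2\le T_c. \tag{2}$$

Every finite-energy predefined-time controller, static or dynamic, whose solutions depend continuously on $\mathbf x_0$ induces a continuous steering law. The feedback itself may be discontinuous, since Filippov systems with forward-unique solutions have continuous dependence [5, §8]. Conversely, a steering law can be implemented by storing $\mathbf x_0$. Controllers that use the initial state in this way appear in [7].

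### 3.2 Problem Statement

Let $E(\mathbf x_0)=\int_0^{T_c}u^2\,dt$, and let $E^*(\mathbf x_0)$ be its minimum over all inputs steering $\mathbf x_0$ to the origin at $T_c$. The *excess* of a steering law is
$$\sup_{\mathbf x_0\ne\mathbf 0}\frac{E(\mathbf x_0)}{E^*(\mathbf x_0)}-1 .$$
Let $\varepsilon_{\rm c}(M)$ be the infimum of the excess over continuous $M$-uniform laws, and let $\varepsilon_{\rm all}(M)$ be the infimum over all $M$-uniform laws. Our goal is to determine their behavior as $M\to\infty$.

### 3.3 Time-to-go representation

Put $f(s)=u(T_c-s)$. A trajectory ending at the origin satisfies
$$x_{n+1-i}(T_c-s)=(-1)^iI^if(s),\qquad i=1,\dots,n.$$
Define
$$X_f(s)=\Big(\sum_{i=1}^n|I^if(s)|^2\Big)^{1/2},\qquad \Pi_f(s)=\max_{[0,s]}|If|,\qquad N_f^k(s)=\sum_{i=0}^ks^{-i}|I^{i+1}f(s)|.$$
Thus $X_f$ is the current state norm and $\Pi_f$ is the future peak of $|x_n|$. On $[0,s]$ we have $|I^{i+1}f|\le s^i\Pi_f(s)/i!$. Hence (2) holds whenever
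$$e^s\,\Pi_f(s)\le MX_f(s)\qquad\text{for all } s\in(0,T_c]. \tag{3}$$

Let $\operatorname{pr}$ be the orthogonal projection of $L^2(0,T_c)$ onto $\mathcal P_m$. The entries of $\mathbf x_0$ are the moments of $f$ against a basis of $\mathcal P_m$. Therefore $\mathbf x_0\mapsto p=\operatorname{pr}f$ is a linear bijection, and
$$E^*=\|p\|_2^2\asymp\|\mathbf x_0\|^2,\qquad E-E^*=\|f-p\|_2^2 . \tag{4}$$
Scaling and equivalence of norms give, for $p=\sum_{j\le k}p_js^j$, $k\le m$ and all $s>0$,
$$N_p^k(s)\asymp\Pi_p(s)\asymp\sum_{j\le k}|p_j|s^{j+1}. \tag{5}$$

We use the Legendre polynomials and their truncations
$$L_{k,\xi}(s)=\frac{d^k}{ds^k}\big[s^k(\xi-s)^k\big],\qquad H_{k,\xi}=L_{k,\xi}\mathbf 1_{[0,\xi]} .$$
The leading coefficient of $L_{k,\xi}$ is $(-1)^k(2k)!/k!$, independently of $\xi$. For $\xi\ge0$, the function $H_{k,\xi}$ is orthogonal to $\mathcal P_{k-1}$, so $I^iH_{k,\xi}$ vanishes on $[\xi,\infty)$ for $1\le i\le k$. Moreover,
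$$\|H_{k,\xi}\|_2^2=\frac{(k!)^2}{2k+1}\,\xi^{2k+1}. \tag{6}$$
When $k=m$ we write simply $L_\xi$ and $H_\xi$.

## 4 Linear controllers with staggered singularities

For small $h>0$, set $\delta_0=0$, $\delta_{m+1}=T_c$ and
$$\delta_k=h^{(4m+1)/(4k+1)},\qquad 1\le k\le m .$$
Then $\delta_m=h$, and for $1\le k<m$, as $h\to0$,
$$\delta_k=o(\delta_{k+1}),\qquad \delta_k^{2k+1}=o(h^{2m+1}),\qquad \delta_k^{-k}=o(h^{-m}). \tag{7}$$
Let $f_k=L_{k,\delta_k}-H_{k,\delta_k}$ for $0\le k\le m$. This mode is switched off when time $\delta_k$ remains.

For $s=T_c-t\in(\delta_k,\delta_{k+1}]$, Lemma 2 gives a unique $f\in\operatorname{span}(f_0,\dots,f_k)$ such that $(-1)^iI^if(s)=x_{n+1-i}$ for $i=1,\dots,k+1$. Define
$$u(\mathbf x,t)=f(s). \tag{8}$$
This is a static linear feedback. In stage $k$ it uses only the last $k+1$ states, with gains rational in $t$. For $n=2$ it is the controller of Section 2.

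**Theorem 1.** *For small $h$, system (1) under (8) has a unique absolutely continuous forward solution on $[t_1,T_c]$ from every initial time $t_1$ and every state. All these solutions satisfy (2) with $M=Ch^{-m}$. Those starting at $t=0$ satisfy*
$$\mathbf x(T_c)=\mathbf 0,\qquad |u(t)|\le C\|\mathbf x_0\|,\qquad E\le(1+Ch^{2m+1})E^* .$$

*Proof.* Start at $t_1=T_c-s$ in stage $k$, and let $f$ be the function used in (8) at that instant. Apply the input $f(T_c-t)$ from then on. The last $k+1$ states remain equal to $(-1)^iI^if$. In a later stage $j\le k$, the modes $f_{j+1},\dots,f_k$ vanish on the whole remaining interval, so (8) returns this same input. We have thus constructed a solution. It is unique because the gains are continuous on each half-open stage and solutions are continuous at the junctions.

By Lemma 2 and (7), for $t\ge t_1$,
$$|x_n(t)|\le\Pi_f(s)\le CN_f^k(s)\le Ch^{-m}\|\mathbf x(t_1)\| .$$
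Integration gives the same bound for the other states.

If $t_1=0$, then $k=m$, so all states equal $(-1)^iI^if$ and vanish at $T_c$. Write $f=\sum_jc_jf_j$. Lemma 2 gives $|c_j|\le C\|\mathbf x_0\|$, which bounds $u$. Finally, $f$ differs from an element of $\mathcal P_m$ by $\sum_jc_jH_{j,\delta_j}$. The energy bound follows from (4), (6) and (7). ∎

Thus, outside the redesign class of [2], uniform stability is compatible with unbounded gains. This is consistent with [3], because a solution started after $T_c-h$ need not meet the deadline.

## 5 Main Result: The exact asymptotic cost of uniformity

**Theorem 2.** *For every $n\ge2$ and $T_c>0$,*
$$\lim_{M\to\infty}M^{\frac{2n-1}{n-1}}\,\varepsilon_{\rm c}(M)=\frac{\big(4^{n-2}(n-2)!\big)^{\frac{2n-1}{n-1}}}{\binom{2n-2}{n-1}^2\,T_c^{2n-1}} .$$

For example, $\varepsilon_{\rm c}(M)\sim\frac14T_c^{-3}M^{-3}$ for two integrators, and $\varepsilon_{\rm c}(M)\sim\frac89T_c^{-5}M^{-5/2}$ for three.

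The lower bound is nonasymptotic and needs uniformity at only one amplitude.

**Proposition 1.** *Consider a continuous steering law. Suppose that, for some $r,M>0$ and along each trajectory, $\|\mathbf x(t_1)\|\le r$ implies $\|\mathbf x(t_2)\|\le Mr$ for $t_2\ge t_1$. Put $h=(\mu/M)^{1/m}$. Then $h\le T_c$ and*
$$\limsup_{\|\mathbf x_0\|\to\infty}\frac{E(\mathbf x_0)}{E^*(\mathbf x_0)}\ge1+\frac1S,\qquad S=\sum_{k=0}^m\binom{2k}k^2\Big(\frac{T_c}h\Big)^{2k+1}.$$

*Proof.* Let $R>r$. The trajectories deform the sphere $\|\mathbf x_0\|=R$ continuously to the origin. The sphere has degree one about $r\mathbf b_1$, while the constant map has degree zero. Hence some trajectory from this sphere passes through $r\mathbf b_1$. Let $\sigma$ be the time remaining at that instant, and let $f$ represent its input. Then
$$I^if(\sigma)=0\ \ (1\le i\le m),\qquad |I^nf(\sigma)|=r,\qquad \Pi_f(\sigma)\le Mr.$$

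Let $U$ be the monic Chebyshev polynomial of the second kind of degree $m-1$ on $[0,\sigma]$. Its $L^1$ norm is $\sigma^m/4^{m-1}$. Integration by parts gives
$$(m-1)!\,r=\Big|\int_0^\sigma U\,If\Big|\le Mr\,\sigma^m/4^{m-1}.$$
Thus $h\le\sigma\le T_c$.

The $k$-th orthonormal Legendre polynomial on $[0,h]$ has all its roots in $(0,h)$. For $s\ge h$, its modulus is therefore at most $\sqrt{(2k+1)/h}\,\binom{2k}k(s/h)^k$. Expanding in this basis and using Cauchy–Schwarz yields $\int_h^{T_c}q^2\le S\int_0^hq^2$ for $q\in\mathcal P_m$. Equivalently,
$$\int_h^{T_c}q^2\le\frac S{1+S}\|q\|_2^2 .$$
Take $g=f\mathbf 1_{[\sigma,T_c]}$ and $q=\operatorname{pr}g$. Since $\|q\|_2^2=\int_h^{T_c}gq$, we obtain
$$E\ge\|g\|_2^2\ge(1+1/S)\|q\|_2^2.$$

The state $r\mathbf b_1$ is an equilibrium under zero input, so $f-g$ steers it to the origin. By (4),
$$\|q\|_2\ge E^*(\mathbf x_0)^{1/2}-E^*(r\mathbf b_1)^{1/2}.$$
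Letting $R\to\infty$ proves the claim. ∎

*Proof of Theorem 2.* Proposition 1 gives the lower bound, since $1/S\sim\binom{2m}m^{-2}(h/T_c)^{2m+1}$.

For the upper bound, fix $\eta\in(0,1)$. With $c_*,C_*$ from Lemma 1, choose $K\ge4$ such that
$$2T_c^{-m-1/2}\le c_*(K-2)^{m+1/2},\qquad C_*(K-2)^{-m}\le\mu. \tag{9}$$
Take $G,s_0,R$ from Lemma 4. Constants may now depend on $\eta$. All $o(1)$ terms refer to $h\to0$ and are uniform in the initial state. We modify the minimum-energy input $p\in\mathcal P_m$ in three steps and then verify uniformity.

*Step 1: modification at scale $h$.* Put $p^h(s)=p(hs)$ and $g(s)=(Gp^h)(s/h)$. Define $a$ by $p-aL_1\in\mathcal P_{m-1}$. By Lemma 4(i),
$$\|g-p\|_2\le(1+\eta)h^{m+1/2}|a|\,\|H_1\|_2 .$$
If $|p^h|<R|a|h^m$, the nonleading coefficients of $p$ are $O(h|a|)$. In that case
$$\|p\|_2=(1+o(1))\binom{2m}mT_c^{m+1/2}|a|\,\|H_1\|_2 .$$
Otherwise, Lemma 4(i) replaces $1+\eta$ by $4^{-m}\le\binom{2m}m^{-1}$, and orthogonality gives $\|p\|_2\ge|a|\,\|H_{T_c}\|_2$. In both cases,
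$$\|g-p\|_2\le(1+\eta+o(1))\binom{2m}m^{-1}(h/T_c)^{m+1/2}\|p\|_2 . \tag{10}$$

*Step 2: modification at smaller scales.* By Lemma 4(ii), we can write $g=\sum_{k<m}c_kL_{k,\delta_k}$ on $[0,s_0h]$. Set
$$\hat g=g-\sum_{k=1}^{m-1}c_kH_{k,\delta_k}.$$
On $[0,s_0h]$ the difference $g-p$ belongs to $\mathcal P_m$, so (10) bounds its coefficients by $C\|p\|_2$. Thus $|c_k|\le C\|p\|_2$. Also, (5) gives $\sum_k|c_k|h^{k+1}\le C\Pi_g(s_0h)$. From (6) and (7),
$$\|\hat g-g\|_2=o(h^{m+1/2})\|p\|_2,\qquad \int|\hat g-g|=o(1)\,\Pi_g(s_0h). \tag{11}$$

*Step 3: restoring the initial state.* Apply Lemma 1(b) to $\hat g$ to obtain $f$ with $\operatorname{pr}f=p$. Since $\hat g-p$ is supported in $[0,Kh]$, estimate (10) also holds for $f$. The map $p\mapsto f$ is continuous into $L^2$, so it defines a continuous steering law.

*Step 4: uniformity.* We check (3) on three ranges.

- For $s\le s_0h$, the input is $\sum_{k<m}c_kf_k$. Lemma 2 and (7) give $\Pi_f(s)\le o(h^{-m})X_f(s)$.
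- For $s_0h\le s\le(K-2)h$, rescaling Lemma 4(iii) gives
$$\Pi_g(s)\le(1+\eta)\mu h^{-m}|I^ng(s)|+C\sum_{i=1}^mh^{1-i}|I^ig(s)| .$$
By (11), replacing $g$ by $f=\hat g$ changes each term by $o(1)\Pi_g(s)$. Hence $e^s\Pi_f(s)\le(1+\eta+o(1))\mu h^{-m}X_f(s)$.
- For $s\ge(K-2)h$, Lemma 1(a), (9) and (10) give $e^s\Pi_f(s)\le\mu h^{-m}X_f(s)$.

For large $M$, the choice $h^m=(1+2\eta)\mu/M$ therefore makes the law $M$-uniform. By (4) and (10), its excess is at most
$$(1+\eta+o(1))^2\binom{2m}m^{-2}(h/T_c)^{2m+1}.$$
Let $M\to\infty$ and then $\eta\to0$. ∎

**Corollary 1.** *Consider controllers for (1) that induce continuous steering laws.*

1. *Every uniformly Lyapunov stable one satisfies $\limsup_{\|\mathbf x_0\|\to\infty}E/E^*>1$.*
2. *Among static feedbacks satisfying (2) from every initial time and state, the infimal excess is $\asymp M^{-(2n-1)/(n-1)}$ for large $M$. The linear feedback (8) attains this order.*

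*Proof.* Uniform stability provides $r>0$ such that $\|\mathbf x(t_1)\|\le r$ implies $\|\mathbf x(t_2)\|\le1$. Proposition 1 with $M=1/r$ gives the first claim. The second follows from Proposition 1 and Theorem 1. ∎

### 5.1 The role of continuity

For $n\ge3$, a single trajectory can pass around the $x_1$-axis, but the proof of Proposition 1 shows that a continuous family cannot avoid it. The next result shows that this changes the order of the cost.

**Theorem 3.** *For every $n\ge2$ and $T_c>0$, $\varepsilon_{\rm all}(M)\asymp M^{-3}$ for large $M$. Consequently, $\varepsilon_{\rm c}(M)/\varepsilon_{\rm all}(M)\asymp M^{(n-2)/(n-1)}$.*

*Proof.* For the lower bound, take $h=1/(4M)$ and $p(s)=s-h$. Suppose that $\|f-p\|_2<h^{3/2}/2$. Then Cauchy–Schwarz gives $If(h)<0<If(3h)$. At a zero $\sigma\in(h,3h)$ of $If$, and for large $M$,
$$X_f(\sigma)\le(e^{3h}-1)\Pi_f(\sigma)<\Pi_f(\sigma)/M .$$
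This violates (2). By (4), every $M$-uniform law has excess at least $cM^{-3}$.

For the upper bound, we construct a $C/h$-uniform law with excess $O(h^3)$. By scaling and a change of sign, assume $\|p\|_2=1$ and $p(0)\ge0$. Let $A$ bound the derivatives of all such $p$ on $[0,T_c]$, and set
$$g=p+\theta h\mathbf 1_{[0,h]},\qquad\theta\in[A,A+1].$$
Then $\|g-p\|_2^2\le Ch^3$. Also, $g\ge0$ on $[0,h]$, so $\Pi_g\le X_g$ there.

For $s\in[h,T_c]$, let $k\le m$ be the largest integer with $s^k\ge h$. Let $q$ be the Taylor polynomial of $p$ at zero of degree $k$. Either $q=p$ or $s^{k+1}<h$, so $\int_0^s|g-q|\le Chs$. Applying (5) to $q$ gives
$$\Pi_g(s)\le CN_g^k(s)+Chs\le C\big(h^{-1}X_g(s)+hs\big). \tag{12}$$

We now choose $\theta$ so that $X_g(s)\ge\kappa h^2s$ on $[h,T_c]$, for a small constant $\kappa>0$. Put
$$\lambda=s-h/2,\qquad \varphi(\lambda)=\frac{I^2p(\lambda+h/2)}{h^2\lambda}.$$
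This is a Laurent polynomial with exponents between $-1$ and $m+1$, and
$$I^2g=h^2\lambda(\varphi+\theta),\qquad Ig=h^2(\varphi+\theta+\lambda\varphi').$$
If the desired inequality fails at $s$, then $|\varphi(\lambda)+\theta|<2\kappa$ and $|\lambda\varphi'(\lambda)|\le(T_c+2)\kappa$.

The second condition defines at most $C$ intervals in $[h/2,T_c]$. We claim that $\varphi$ oscillates by at most $C\kappa$ on each. If the ratio of the endpoints is at most two, this follows by integrating $\varphi'$. Otherwise, every point lies in a subinterval $[\lambda_1,2\lambda_1]$. There, scaling and equivalence of norms bound each monomial of $\lambda\varphi'$ by $C\kappa$. The same bound then holds for each nonconstant monomial of $\varphi$, which proves the claim.

The unsuitable values of $\theta$ thus have measure at most $C\kappa<1$, so a suitable value exists. For it, (12) gives $\Pi_g\le Ch^{-1}X_g$. Finally, restore the initial state by Lemma 1(b), and use Lemma 1(a) for $s\ge T_c/2$. Then (3) holds with $M=C/h$, and the excess is $O(h^3)$. ∎

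## 6 Conclusion

For an unperturbed chain of at least two integrators, uniform stability has a strictly positive energy cost. We found its exact leading term for continuous steering laws as the allowed amplification $M$ grows. Static linear feedback attains the optimal order. From three integrators on, discontinuous laws achieve a strictly smaller order.

We have not determined whether static feedback can also attain the optimal constant. The constructions are nominal, and the feedback (8) has singular gains. The additional cost of rejecting disturbances and measurement noise is not addressed here.

## 7 Appendix

### 7.1 Auxiliary lemmas

**Lemma 1.** *Let $p\in\mathcal P_m$.*

*(a) There are $c_*,C_*>0$, depending only on $n,T_c$, such that if $s\in(0,T_c]$ and $\|f-p\|_2\le c_*s^{m+1/2}\|p\|_2$, then $e^s\Pi_f(s)\le C_*s^{-m}X_f(s)$.*

*(b) If $g-p$ is supported in $[0,d]$, there is $f$, depending linearly and continuously on $(g,p)$, with*
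$$\operatorname{pr}f=p,\qquad f=g\text{ on }[0,T_c/2],\qquad \|f-p\|_2\le(1+C\sqrt d)\|g-p\|_2.$$

*Proof.* (a) By (5), $N_p^m(s)\asymp\Pi_p(s)\ge cs^{m+1}\|p\|_2$. Both $N^m_{f-p}(s)$ and $\Pi_{f-p}(s)$ are at most $C\sqrt s\,\|f-p\|_2$. For small $c_*$ it follows that $\Pi_f(s)\le CN_f^m(s)\le Cs^{-m}X_f(s)$.

(b) The map $q\mapsto\operatorname{pr}(q\mathbf 1_{(T_c/2,T_c]})$ is positive definite on $\mathcal P_m$. Hence $\operatorname{pr}$ has a linear right inverse $Q$ whose values vanish on $[0,T_c/2]$. Take $f=g-Q\operatorname{pr}(g-p)$ and use $\|\operatorname{pr}(g-p)\|_2\le C\int|g-p|\le C\sqrt d\,\|g-p\|_2$. ∎

**Lemma 2.** *For small $h$, $0\le k\le m$, $s\in(\delta_k,T_c]$ and $f=\sum_{j\le k}c_jf_j$,*
$$c\,\Pi_f(s)\le\sum_{j<k}|c_j|s^{j+1}+|c_k|s^k(s-\delta_k)\le CN_f^k(s).$$
*In particular, $(If,\dots,I^{k+1}f)(s)$ is an invertible linear function of $(c_0,\dots,c_k)$.*

*Proof.* The first inequality holds because $|f_j|\le Cs^j$ on $[0,s]$ and $f_k$ vanishes on $[0,\delta_k]$.

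For the second, let $\mathbf a_j(\xi)\in\mathbb R^{k+1}$ have entries $I^{i+1}(L_{j,\xi}-H_{j,\xi})(1)$, $0\le i\le k$. These entries are polynomials in $\xi\in[0,1]$, and $\mathbf a_k(1)=\mathbf 0$. By scaling,
$$\big(s^{-i}I^{i+1}f(s)\big)_{i=0}^k=\sum_{j\le k}c_js^{j+1}\mathbf a_j(\delta_j/s).$$
Write
$$L_{k,\xi}-H_{k,\xi}=(L_{k,\xi}-L_{k,1})+(L_{k,1}-H_{k,\xi}).$$
The first bracket lies in $\mathcal P_{k-1}$, so it contributes a combination of $\mathbf a_0(0),\dots,\mathbf a_{k-1}(0)$. The second contributes only to the last entry, with value $(1-\xi^{2k+1})(k!)^2/(2k+1)!$. The first $k$ entries determine an element of $\mathcal P_{k-1}$. Therefore the polynomial matrix
$$\big[\mathbf a_0(0),\dots,\mathbf a_{k-1}(0),\ \mathbf a_k(\xi)/(1-\xi)\big]$$
has determinant equal to a nonzero constant times $1+\xi+\dots+\xi^{2k}$. Its inverse is bounded on $[0,1]$.

For $j<k$, we have $\delta_j/s\le\delta_{k-1}/\delta_k\to0$. The inverse thus remains bounded when $\mathbf a_j(0)$ is replaced by $\mathbf a_j(\delta_j/s)$. Taking $\xi=\delta_k/s$ finishes the proof. ∎

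### 7.2 Rest-to-rest transfers with small peak and small energy

Let $\mathcal C$ be the convex cone of piecewise polynomial functions $W$ on $[0,1]$ such that:

- $I^iW(1)=0$ for $1\le i\le m$, and $I^mW>0$ on $(0,1)$;
- $W$ agrees near zero with an element of $\mathcal P_{m-1}$, and $(-1)^mW(1^-)>0$.

We use two classical facts. The perfect B-spline $B$ of degree $m-1$ is supported on $[0,1]$, is positive inside, and has integral one. Its derivative $B^{(m-1)}$ equals $\pm\mu$ on $(0,1)$ and changes sign $m-1$ times [10]. Also, the numbers $\beta_j=4^{-j}\binom{2j}j$ satisfy [6]
$$\frac1{\pi(j+1/2)}\le\beta_j^2\le\frac1{\pi(j+1/4)},\qquad j\ge1. \tag{13}$$

**Lemma 3.** *For every $\sigma>1$ and $\eta>0$ there is $W\in\mathcal C$ with*
$$\sigma^{m+1/2}\|W-H_1\|_2<(1+\eta)\|H_1\|_2,\qquad \Pi_W(1)<(1+\eta)\mu\sigma^mI^nW(1). \tag{14}$$

*Proof.* Call $w\in L^2(0,1)$ a *transfer* if $I^iw(1)=0$ for $1\le i\le m$ and $I^nw(1)=1$. The function $w_*=(2m+1)!\,H_1/(m!)^2$ is a transfer, and every transfer satisfies $w-w_*\perp w_*$. Put $\ell=2m+1$ and $Z=\sigma^\ell$. We first find a transfer with
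$$\Pi_w(1)\le\mu Z^{m/\ell},\qquad \frac{\|w\|_2^2}{\|w_*\|_2^2}\le\frac Z{Z-1}. \tag{15}$$

*Step 1: small $Z$.* Let $y$ be the $(m-1)$-th derivative of $\sigma B(\sigma s)$. Put $d=1-1/\sigma$ and
$$w^\sigma(s)=\big(y(s)-y(s-d)\big)/d .$$
Then $I^mw^\sigma$ and $Iw^\sigma$ are the moving averages, over a window of length $d$, of $\sigma B(\sigma s)$ and of $y$. Hence $w^\sigma$ is a transfer in $\mathcal C$ with $\Pi_{w^\sigma}(1)\le\mu\sigma^m$.

The function $y$ takes the values $0,\pm\mu\sigma^m$. It has two jumps of size $\mu\sigma^m$ and $m-1$ jumps of twice that size. The square of $y(s)-y(s-d)$ is at most the sum of the squared jumps in the window. Thus
$$\|w^\sigma\|_2^2\le(4m-2)\mu^2\sigma^{2m}/d.$$
Since $\|w_*\|_2^2=\ell(4m\beta_m\mu)^2$, inequality (13) gives
$$\frac{\|w^\sigma\|_2^2}{\|w_*\|_2^2}\le\frac{4m-2}{16m^2\beta_m^2}\cdot\frac Z{\ell(\sigma-1)}\le\frac{\pi Z}{4\ln Z}. \tag{16}$$
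This proves (15) for $Z\le3/2$, where $(Z-1)/\ln Z<1.24<4/\pi$.

For $m=1$, the middle expression in (16) proves (15) whenever $\sigma^2+\sigma+1\le6$, and in particular for $\sigma\le3/2$. For larger $\sigma$ we take $w_*$, whose peak is $3/2$. Steps 2 and 3 may therefore assume $m\ge2$.

*Step 2: large $Z$.* We show that
$$\nu:=\Pi_{w_*}(1)/\mu\le(13/4)^{m/\ell}, \tag{17}$$
so that $w_*$ satisfies (15) for $Z\ge13/4$. For $m=2$, we have $Iw_*=60s(1-s)(1-2s)$ and $\nu=5/(2\sqrt3)$, which satisfies (17).

For $m\ge3$, let $P_m$ be the standard Legendre polynomial and $Y(z)=\int_z^1P_m$. Then $\nu=2m\ell\beta_m\max_{[-1,1]}|Y|$ and $(1-z^2)Y''+m(m+1)Y=0$. Following Sonin's method [15, §7.3], consider
$$\Sigma(z)=Y^2+\frac{(1-z^2)Y'^2}{m(m+1)},\qquad \Sigma'(z)=-\frac{2zY'^2}{m(m+1)} .$$
It follows that $Y^2\le\Sigma(0)$. The value $\Sigma(0)$ is $\beta_{m/2}^2/(m(m+1))$ for even $m$, and $\beta_{(m+1)/2}^2/m^2$ for odd $m$. By (13), both are at most $2/(\pi m^2(m+3/2))$. Using (13) again,
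$$\nu^2\le\frac{32}{\pi^2\gamma}<\frac{13}{4\gamma},\qquad \gamma=\Big(1-\frac1{2\ell}\Big)\Big(1+\frac2\ell\Big).$$
Both factors of $\gamma^\ell$ increase with $\ell$, so $\gamma^\ell\ge(117/98)^7>13/4$. This proves (17).

*Step 3: intermediate $Z$.* Put $z_0=\sqrt{3/2}$ and $z_1=\sqrt{13}/2$. Let $w_0$ be the transfer of Step 1 for $Z=3/2$. By (16),
$$\|w_0-w_*\|_2^2<1.906\,\|w_*\|_2^2.$$
Write $z=\sqrt Z=\theta z_0+(1-\theta)z_1$ with $\theta\in[0,1]$, and set $w=\theta w_0+(1-\theta)w_*$. Concavity of $z^{2m/\ell}$ gives the peak bound in (15).

On $[z_0,z_1]$, the function $(z_1-z)^2(z^2-1)$ is maximal at $z=(\sqrt{13}+\sqrt{45})/8$, where it is less than $0.1747$. Since $(z_1-z_0)^2>0.3341$,
$$(Z-1)\frac{\|w-w_*\|_2^2}{\|w_*\|_2^2}<\frac{1.906\cdot0.1747}{0.3341}<1 .$$
By orthogonality, this is the energy bound in (15).

*Step 4: conclusion.* Let $W$ be the orthogonal projection of $H_1$ onto the line spanned by $w$. It is a positive multiple of $w$, and
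$$\frac{\|W-H_1\|_2^2}{\|H_1\|_2^2}=1-\frac{\|w_*\|_2^2}{\|w\|_2^2}\le\frac1Z .$$
Thus $W$ satisfies (14). It is a nonnegative combination of $H_1$ and an element of $\mathcal C$. In this combination, replace $H_1$ by $H_1-H_\xi$, which belongs to $\mathcal C$ for $0<\xi<1$. For small $\xi$, the strict inequalities (14) persist. ∎

### 7.3 A continuous modification near the deadline

For $p\in\mathcal P_m$, define $a$ by $p-aL_1\in\mathcal P_{m-1}$. Let $D_g(s)=\sum_{i=1}^m|I^ig(s)|$, which measures the distance of the state from the $x_1$-axis.

**Lemma 4.** *Let $K\ge4$ and $\eta\in(0,1)$. There are $s_0\in(0,1/4]$, constants $R,C$, and a continuous map $G:\mathcal P_m\to L^2_{\rm loc}[0,\infty)$ such that $g=Gp$ has the following properties.*

*(i) The difference $g-p$ is supported in $[0,K]$, and $\|g-p\|_2\le(1+\eta)|a|\,\|H_1\|_2$. If $|p|\ge R|a|$, the factor $1+\eta$ can be replaced by $4^{-m}$.*

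*(ii) On $[0,s_0]$, $g$ agrees with an element of $\mathcal P_{m-1}$.*

*(iii) For $s\in[s_0,K-2]$,*
$$\Pi_g(s)\le(1+\eta)\mu|I^ng(s)|+CD_g(s).$$

*Proof.* Constants in this proof may depend on $K$ and $\eta$.

*A continuous family of transfers.* Each $\sigma\in(1,K]$ has a neighborhood, bounded away from $1$, on which a single element of $\mathcal C$ satisfies (14). Lemma 3, applied with $\eta/2$ and $\sigma$ close to $1$, also gives $V\in\mathcal C$ with $\Pi_V(1)\le(1+\eta)\mu I^nV(1)$. Near $\sigma=1$, the function $(\sigma-1)V$ then satisfies the nonstrict version of (14).

These conditions are convex in $W$. A partition of unity on $[1,K]$ therefore yields finitely many $V_j\in\mathcal C$ and continuous weights $\theta_j\ge0$, with $\sum_j\theta_j(\sigma)\asymp\sigma-1$, such that
$$W_\sigma(s)=\sigma^m\sum_j\theta_j(\sigma)V_j(s/\sigma),$$
extended by zero for $s>\sigma$, satisfies
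$$\|W_\sigma-H_\sigma\|_2\le(1+\eta)\|H_1\|_2,\qquad \Pi_{W_\sigma}(\sigma)\le(1+\eta)\mu I^nW_\sigma(\sigma). \tag{18}$$
Choose $s_0\le1/4$ so that every $V_j$ agrees on $[0,s_0]$ with an element of $\mathcal P_{m-1}$.

*Definition of $G$.* Set $Gp=p$ if $a=0$, and $Gp=aG(p/a)$ otherwise. For $a=1$, write
$$p=L_\sigma+q,\qquad\sigma\in\mathbb R,\quad q\in\mathcal P_{m-2}.$$
This decomposition is unique, because the coefficient of $s^{m-1}$ in $L_\sigma$ is a nonzero multiple of $\sigma$. Put $\tau=\sigma-1$ and
$$\chi=\Big(1-\frac{|q|}{\rho\tau}\Big)_+\min(1,K-\sigma)\quad\text{for }1<\sigma<K,$$
with $\chi=0$ for other $\sigma$. Put $\psi=\min\big(1,(|p|-R+1)_+\big)$. The small constant $\rho$ is fixed below. We then take $R$ large, in particular so that $\chi\psi=0$. Define
$$Gp=p-(1-\psi)H_1-\psi H_{s_0}+\chi\,(W_\sigma-H_\sigma+H_1),$$
where the last term is omitted if $\chi=0$.

The difference $Gp-p$ is a convex combination of $-H_1$, $-H_{s_0}$ and $W_\sigma-H_\sigma$. Hence (i) follows from (6) and (18). The leading coefficients cancel on $[0,s_0]$, which gives (ii). Continuity at $\sigma=1$ holds because $W_\sigma-H_\sigma+H_1\to0$ in $L^2$. Continuity at $a=0$ follows from (i), and elsewhere it is immediate.

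It remains to prove (iii). Fix $s\in[s_0,K-2]$. By (5),
$$D_v(s)\asymp\Pi_v(s)\asymp|v|\qquad\text{for } v\in\mathcal P_{m-1}. \tag{19}$$
This settles $a=0$, so assume $a=1$. If $\psi>0$, then $g$ differs from $p-L_1\in\mathcal P_{m-1}$ by a uniformly bounded function on $[0,K]$. For large $R$, (19) again gives $\Pi_g(s)\le CD_g(s)$. We may thus assume $\psi=0$.

Write $\bar s=\max(s,1)$. Since $D_{L_{\bar s}-H_1}(s)=0$, applying (19) to $p-L_{\bar s}$ gives
$$|p-L_{\bar s}|+|\sigma-\bar s|\le CD_{p-H_1}(s). \tag{20}$$
Also, for $1\le\xi\le K$ and $0\le z\le\xi$, the identity $IL_z(z)=0$ gives
$$I(L_\xi-H_1)(z)=\int_{\max(z,1)}^\xi\partial_\zeta\big[IL_\zeta(z)\big]\,d\zeta . \tag{21}$$
In particular, $\Pi_{L_\xi-H_1}(\xi)\le C(\xi-1)$.

*Case 1: $\chi=0$.* Here $g=p-H_1$, and (20)–(21) give
$$\Pi_g(s)\le CD_g(s)+C(\bar s-1).$$
If $\sigma\le1$ or $\sigma\ge K$, then $\bar s-1\le C|\sigma-\bar s|$. Otherwise $\tau\le|q|/\rho$, so $\bar s-1\le|\sigma-\bar s|+|q|/\rho$, while $|q|\le|p-L_{\bar s}|+C|\sigma-\bar s|$. In each case (20) gives $\bar s-1\le CD_g(s)$, proving (iii).

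*Case 2: $\chi>0$.* Now $|q|<\rho\tau$ and $g=q+F$, where
$$F=(1-\chi)(L_\sigma-H_1)+\chi W_\sigma\quad\text{on }[0,\sigma],$$
and $F=L_\sigma$ beyond $\sigma$. We have $I^iF(\sigma)=0$ for $1\le i\le m$, and $\Pi_F(\sigma)\le C\tau$.

Let $b$ be the maximum of $|IF|$ between $s$ and $\sigma$. We claim that there is $\omega\in(0,1/2]$, independent of $\rho$, such that
$$|q|+b\le CD_g(s)\qquad\text{whenever } s>\sigma-\omega. \tag{22}$$

If $s\ge\sigma$, then $D_g(s)=D_{p-H_1}(s)$ and $b\le C(s-\sigma)$. So (22) follows from (20).

For $s<\sigma$, note that the integrand in (21) equals $(-1)^{m-1}m!\,z^m$ at $\zeta=z$, and that $(-1)^mV_j(1^-)>0$. Consequently, for $z$ in a left neighborhood of $\sigma$ of fixed length,
$$(-1)^{m-1}IF(z)\asymp(1-\chi)\min(\tau,\sigma-z)+\chi\tau(\sigma-z).$$
The right side is nonincreasing in $z$. For small $\omega$ it follows that
$$b\le C|IF(s)|\le C\big(D_g(s)+|q|\big).$$
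The values $I^2q(s),\dots,I^mq(s)$ determine $q$. Indeed, $I^mq(z)/z^m$ has degree at most $m-2$, so it is zero if it vanishes to order $m-1$ at $s$. Since $|I^iF(s)|\le\omega b$ for $2\le i\le m$, compactness in $s$ gives
$$|q|\le C\big(D_g(s)+\omega b\big).$$
For $m=1$ this is trivial, as $q=0$. The constants in the last two estimates do not grow when $\omega$ decreases, so a small $\omega$ proves (22).

Suppose that $s>\sigma-\omega$. Then $\sigma<K-1$, so $(1-\chi)\tau=|q|/\rho$. Using (18), (21) and $I^n(L_\sigma-H_1)(\sigma)\ge0$, we obtain
$$\Pi_F(\sigma)\le(1+\eta)\mu I^nF(\sigma)+C|q|/\rho .$$
Furthermore,
$$\Pi_g(s)\le\Pi_F(\sigma)+b+C|q|,\qquad I^nF(\sigma)\le|I^ng(s)|+C(|q|+b).$$
Together with (22), these inequalities prove (iii).

Finally, suppose that $s\le\sigma-\omega$. Then
$$I^m(L_\sigma-H_1)(s)=s^m\big[(\sigma-s)^m-(1-s)_+^m\big]\ge c\tau .$$
Positivity of the finitely many $I^mV_j$ on $[s_0/K,1-\omega/K]$ gives $I^mW_\sigma(s)\ge c\tau$ as well. Hence $I^mF(s)\ge c\tau$, with $c$ independent of $\rho$. Fix $\rho$ so small that $|I^mq(s)|\le c\tau/2$ whenever $|q|<\rho\tau$. Then $\Pi_g(s)\le C\tau\le CD_g(s)$, which completes the proof. ∎
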